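# On the Convergence of the Frank-Wolfe Algorithm Without Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

The Frank-Wolfe algorithm with line search can be applied to asymmetric variational inequalities, but its classical convergence theory requires a symmetric Jacobian. We show that symmetry can be dropped if every step is shortened by a fixed factor $\theta$. We assume that the problem function is strongly monotone and Lipschitz continuous in one Euclidean seminorm. This covers all Lipschitz strongly monotone functions and all affine f-monotone functions, with no restriction on their asymmetry. If $\theta$ is below a threshold that depends only on the rank $n$ of the seminorm and on the condition number, then on every compact convex set the best gap after $k$ steps is $O(1/k)$ and every accumulation point is a solution. Convergence is linear for strongly monotone problems whose solution lies in the relative interior. Our proof that the threshold is positive uses compactness and gives no value for it. We show that for condition number 11 and large $n$, it is at most $\exp(-e^{cn})$.

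## 1 Introduction

We study the variational inequality problem

$$VI(f,K):\quad \text{find } x^*\in K \text{ such that } f(x^*)\cdot(x-x^*)\ge 0 \quad \forall x\in K,$$

where $K\subseteq R^N$ is compact and convex. The *gap* $g(x)=\max_{y\in K}f(x)\cdot(x-y)$ is nonnegative on $K$ and vanishes exactly at the solutions.

The Frank-Wolfe algorithm [4] finds a point $y$ that attains this maximum and then searches the segment $[x,y]$. Magnanti and Perakis [12] proved that it converges on general convex sets when $f$ is a gradient and is *f-monotone*, that is, when for some $a>0$

$$(f(x)-f(y))\cdot(x-y)\ge a\,|f(x)-f(y)|^2\quad\forall x,y\in K.$$

They formulate the line search as a one-dimensional variational inequality, which makes sense without symmetry, and their transportation models allow asymmetric costs. Their proof, however, needs an objective function that decreases at each step. The difficulty is real: Hammond [6] showed that the algorithm can fail on asymmetric problems.

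One response has been to give up the line search. Hammond conjectured that the steps $1/k$ suffice for strongly monotone problems on polytopes. Hough [11] proved convergence for monotone $C^1$ functions and all vanishing, nonsummable steps, with rates on strongly convex sets. Harks [7], [8] obtained $O(1/k)$ rates for distance and gap on polytopes under a coercivity condition. These rates concern prescribed steps, and their constants depend on the polytope. Harks and Prochno [9] give a smoothed analysis of the constant for distance.

A second response has been to restrict the asymmetry. Gidel, Jebara and Lacoste-Julien [5] analyze gap-dependent steps for saddle problems whose coupling is small relative to a geometric constant of $K$. Cancès, Ehrlacher and Lelièvre [2] treat a related greedy method when the antisymmetric part is small. We know of no earlier convergence theorem for a line search rule that allows arbitrary asymmetry on arbitrary convex sets.

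Our goal is to prove such a theorem. We multiply the line search step by a constant $\theta$. Under assumption A2 below, which has a rank $n$ and a condition number $L$ as parameters, there is a threshold $\theta_0(n,L)>0$ such that for $0<\theta\le\theta_0$,

$$\min_{i\le k}g(x_i)\le \frac{3\max\{g(x_0),LD^2\}}{\theta k}.$$

Here $D$ is the diameter of $K$ in the seminorm of A2. The threshold is independent of $K$, and $f$ need not be differentiable.

The main tool is an inequality that replaces the missing objective function. It shows that the basic estimate of mirror descent [13], for a fixed convex loss, holds up to a constant when the mirror map is Lipschitz and strongly monotone but is not a gradient.

Section 2 states the assumptions and Section 3 proves this inequality. Section 4 contains the convergence theorems. Section 5 shows that the threshold must be doubly exponentially small in $n$. Section 6 treats transportation networks, and Section 7 lists open questions.

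**Definition 1.** We write $|u|$ for the Euclidean norm. A symmetric positive semidefinite matrix $S$ defines the seminorm $\|u\|=(u\cdot Su)^{1/2}$.

## 2 On the monotonicity condition

**ASSUMPTIONS**

**A1.** $K$ is nonempty, compact and convex.

**A2.** For some $S$ of rank at most $n$ and some $L\ge1$, all $x,y\in K$ and $u\in R^N$ satisfy

$$(f(x)-f(y))\cdot(x-y)\ge\|x-y\|^2,\qquad |(f(x)-f(y))\cdot u|\le L\|x-y\|\,\|u\|.$$

**Proposition 1:** A2 implies f-monotonicity. It holds in each of the following cases.

1. $f(x)=E^tc(Ex)+b$, where $E$ has $n$ rows and $c$ is strongly monotone and Lipschitz continuous on $EK$.
2. $f$ is affine and f-monotone on $R^N$.

**Proof:** The choice $u=f(x)-f(y)$ gives $|f(x)-f(y)|^2\le L^2\lambda_{\max}(S)\|x-y\|^2$, and f-monotonicity follows.

In case 1, let $c$ have modulus $\mu$ and Lipschitz constant $\lambda$. Take $S=\mu E^tE$ and $L=\lambda/\mu$.

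In case 2, let $f(x)=Mx+b$ and $S=(M+M^t)/2$. If $Su=0$, then f-monotonicity gives $Mu=0$, and hence $M^tu=0$. So the bilinear form of $M$ is well defined modulo $\ker S$, where $\|\cdot\|$ is a norm. Q.E.D.

Write $S=C^tC$, where $C$ has $n$ rows. Under A2 we have $f(x)-f(x_0)=C^tp(x)$ with $p(x)$ in the range of $C$, and

$$(p(x)-p(y))\cdot C(x-y)\ge|C(x-y)|^2,\qquad |p(x)-p(y)|\le L|C(x-y)|. \tag{1}$$

This lets us work in Euclidean $R^n$.

## 3 A descent inequality without a potential

**Definition 2.** A *system* in $R^n$ with constant $L\ge 1$ consists of vectors $x_k,p_k$ and real *levels* $h_k$ for $0\le k\le m$, and numbers $\sigma_k,v_k\ge0$ for $0\le k<m$. With $\Delta_k=x_{k+1}-x_k$, we require the following.

**S1.** For $i<j$ and $v=v_i+\dots+v_{j-1}$,
$$|x_j-x_i|^2\le(p_j-p_i)\cdot(x_j-x_i)+v^2,\qquad |p_j-p_i|\le L|x_j-x_i|+v.$$

**S2.** If $k<m$ and $h_i\le h_k$, then $(p_i-p_k)\cdot\Delta_k\ge-\sigma_k$.

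For example, S2 holds with $\sigma_k=0$ if $h_k=\Phi(p_k)$ for a convex function $\Phi$, and $-\Delta_k$ is a positive multiple of a subgradient of $\Phi$ at $p_k$. The defects $v_k$ vanish in our applications. They are needed for the induction.

A *window* $I=[a,b]$ has indices $a\le k\le b$ and steps $a\le k<b$. Sums over $I$ run over its steps. Define

$$E(I)=\sum(\sigma_k+|\Delta_k|^2)+\Big(\sum v_k\Big)^2,\qquad \operatorname{osc}(I)=\max_{i,j\in I}|p_i-p_j|,$$

$$\Omega(I)=\{q:\ (q-p_k)\cdot\Delta_k+\sigma_k\ge0\text{ for every step of }I\},$$

$$X_q(I)=\sum\big[(q-p_k)\cdot\Delta_k+\sigma_k\big]\qquad (q\in\Omega(I)).$$

We will prove that for some $B=B(n,L)$,

$$X_q(I)+\max_{k\in I}|p_k-q|^2\le B\big(|p_a-q|^2+E(I)\big). \tag{2}$$

When $p_k=x_k$, this follows by expanding $|x_{k+1}-q|^2$ and summing. In general no potential is available to make the sum telescope.

We use the following elementary facts freely.

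- $X_q$ is additive over consecutive windows and has nonnegative terms. $E$ is superadditive.
- $\Omega(I)\subseteq\Omega(J)$ if $J\subseteq I$. By S2, $p_i\in\Omega(I)$ if $h_i\le\min_{k\in I}h_k$. This applies to any *lowest index* of $I$, meaning an index of least level.
- By S1, $|x_j-x_i|\le|p_j-p_i|+v$. Each step of $I$ satisfies $|p_{k+1}-p_k|\le(L+1)\sqrt{E(I)}$.
- We may translate $x$, and translate $p$ and $q$ together. Multiplying $x,p,q,v$ by $\lambda>0$ and $\sigma$ by $\lambda^2$ multiplies $E$ and $X_q$ by $\lambda^2$.

Also, for $q,q'\in\Omega(I)$,

$$X_{q'}(I)-X_q(I)=(q'-q)\cdot(x_b-x_a),\qquad \sum|(q'-q)\cdot\Delta_k|\le X_q(I)+X_{q'}(I). \tag{3}$$

Thus two distinct points of $\Omega(I)$ control the variation of $x$ in one direction, and this permits an induction on the dimension. Inductions of this general kind appear in Robinson's analysis of fictitious play [14] and in the perceptron cycling theorem [1].

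### 3.1 A lemma on curves

For Lipschitz curves $x,p:[0,\ell]\to R^n$ with $\ell>0$, let

$$\Omega[s,s']=\{q:\ (q-p(t))\cdot x'(t)\ge0\text{ for almost every }t\in[s,s']\}.$$

When $p=x$, this is the type of condition that defines self-contracted curves [3].

**LEMMA 1:** No such curves have both of the following properties.

(i) For some $c>0$ and all $s,t$, $\ (p(s)-p(t))\cdot(x(s)-x(t))\ge c(s-t)^2$.

(ii) For all $s<s'$ there are $\bar s\le s\le s^*\le s'$ with $p(\bar s),p(s^*)\in\Omega[\bar s,s']$.

**Proof:** Suppose that both hold, and let $\Lambda$ be a Lipschitz constant for $x$ and $p$. Call a nondegenerate interval $[s_0,s_1]$ an *excursion* if $p(s_0)\in\Omega[s_0,s_1]$. Excursions exist by (ii), and an initial part of an excursion is an excursion.

Fix $0<\epsilon<c/\Lambda$. Partition the ball of radius $\Lambda$ into finitely many Borel cells of diameter at most $\epsilon$. Choose an excursion $J=[s_0,s_1]$ on which $x'$ visits the fewest cells, counting only visits of positive measure. Every excursion inside $J$ then visits the same cells.

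Suppose that an excursion starts at $t_0\in[s_0,s_1)$, and that $q\in\Omega[t_0,t_1]$ for some $t_1>t_0$. Each of these cells is visited arbitrarily soon after $t_0$. Since $p$ is continuous,

$$(q-p(t_0))\cdot x'(t)\ge-\epsilon|q-p(t_0)|\quad\text{for almost every }t\in J. \tag{4}$$

If $t_0>s_0$, take $q=p(s_0)$ and integrate (4) over $[s_0,t_0]$. By (i) this gives $c\le\epsilon\Lambda$, which is false. So no excursion starts in $(s_0,s_1)$.

Apply (ii) to any $[s,s']\subseteq J$. It follows that $\bar s\le s_0$, so (4) holds with $t_0=s_0$ and $q=p(s^*)$. Such points $s^*$ are dense in $J$. Adding $(p(s_0)-p(t))\cdot x'(t)\ge0$, we obtain, for almost every $t\in J$,

$$(p(s)-p(t))\cdot x'(t)\ge-\epsilon\Lambda(s_1-s_0)\quad\forall s\in J.$$

Translate both curves so that they vanish at $s_0$, and divide time and space by $s_1-s_0$. This gives $\Lambda$-Lipschitz curves on $[0,1]$ that satisfy (i), and satisfy the last inequality with right side $-\epsilon\Lambda$.

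Let $\epsilon\to0$. Along a subsequence the curves converge uniformly and their derivatives converge weak*. The limit curves satisfy (i), and for almost every $t$ we have $(p(s)-p(t))\cdot x'(t)\ge0$ for all $s$. As a function of $s$, the left side is minimal at $s=t$. Hence $p'(t)\cdot x'(t)=0$ almost everywhere. But (i) gives $p'(t)\cdot x'(t)\ge c$. Q.E.D.

### 3.2 The induction on the dimension

In Lemmas 2 to 5 we fix $n\ge1$ and $L$, and *assume that (2) holds in dimension $n-1$ for every value of the constant $L$*. All constants may depend on $n$ and $L$.

For a window $J=[a,b]$ and a unit vector $w$, put

$$T(J)=\sum(p_a-p_k)\cdot\Delta_k,\qquad V_w(J)=\sum|w\cdot\Delta_k|.$$

**LEMMA 2:** There is a constant $B'$ such that

$$|T(J)|\le B'\big(\operatorname{osc}(J)^2+V_w(J)^2+E(J)\big).$$

**Proof:** Let $\Pi$ be the orthogonal projection onto $w^\perp$. On $J$ define

$$\tilde x_k=\Pi x_k,\quad \tilde p_k=2\Pi p_k,\quad \tilde\sigma_k=2\sigma_k+2\operatorname{osc}(J)|w\cdot\Delta_k|,\quad \tilde v_k=2v_k+2L|w\cdot\Delta_k|.$$

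These data satisfy S2 with the original levels. To check S1, write $x_j-x_i=\xi+\alpha w$ and $p_j-p_i=\pi+\beta w$ with $\xi,\pi\perp w$. Both $|\pi|$ and $|\beta|$ are at most $L|\xi|+L|\alpha|+v$. Therefore

$$|\xi|^2\le\pi\cdot\xi+\alpha\beta+v^2\le\pi\cdot\xi+\tfrac12|\xi|^2+2(L|\alpha|+v)^2.$$

So the new data form a system in dimension $n-1$ with constant $2L$.

Let $i$ be a lowest index of $J$, and let $\tilde X\ge0$ be the value of $X_{\tilde p_i}(J)$ in the new system. Then

$$T(J)=(p_a-p_i)\cdot(x_b-x_a)+\tfrac12\Big(\tilde X-\sum\tilde\sigma_k\Big)+\sum\big(w\cdot(p_i-p_k)\big)(w\cdot\Delta_k).$$

The induction hypothesis gives a bound of the required form for $\tilde X$. The other terms satisfy such a bound directly. Q.E.D.

**LEMMA 3:** For all $A,\eta>0$ there is $\delta_3(A,\eta)>0$ with the following property. If $I=[a,b]$, $q\in\Omega(I)$, $X_q(I)\le A$, $|p_a-q|\le\delta_3$ and $E(I)\le\delta_3$, then $\operatorname{osc}(I)<\eta$.

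**Proof:** Otherwise there are counterexamples $(I^\nu,q^\nu)$, each in its own system, with $1/\nu$ in place of $\delta_3$. Their single increments of $x$ and $p$ tend to zero uniformly. Shorten $I^\nu$ from the right so that $\operatorname{osc}(I^\nu)\to\eta$, and translate so that $x_a=p_a=0$. All $x_k$ and $p_k$ in these windows are then uniformly bounded.

We take all limits along a fixed free ultrafilter, so every bounded sequence converges. Indices and windows below are sequences in $\nu$, and we usually omit $\nu$.

For $J\subseteq I$, let $P(J)$ be the set of limits of bounded sequences chosen from $\Omega(J)$. It contains $\lim q^\nu=0$. Call $J=[i,j]$ an *excursion* if $\lim\operatorname{osc}(J)>0$ and $\lim p_i\in P(J)$. Thus $I$ is an excursion.

*Step 1: extension.* Let $[i,j]$ be a subwindow of an excursion $J$, with $\lim\operatorname{osc}([i,j])>0$. Let $z$ be a lowest index of $[i,j]$. Extend $[i,j]$ to the left, inside $J$, as long as the levels remain at least $h_z$. Call the result $J'$. Then $\lim p_z\in P(J')$.

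Moreover, $J'$ is an excursion. This is clear if it starts where $J$ does. Otherwise the index $k$ just before $J'$ has $h_k<h_z$. So $p_k\in\Omega(J')$, and $|p_{k+1}-p_k|\to0$.

*Step 2: choice of an excursion.* Choose an excursion $J$ for which $U=\operatorname{span}P(J)$ has the largest dimension. We claim that $\lim p_k\in U$ for every index $k$ of $J$.

If not, grow a window around $k$ inside $J$, one index at a time, until its oscillation reaches a fixed positive number smaller than both $\lim\operatorname{osc}(J)$ and $\operatorname{dist}(\lim p_k,U)$. A lowest index $z$ of this window has $\lim p_z\notin U$. Step 1 then gives an excursion with a larger span, a contradiction.

In particular $U\ne\{0\}$.

*Step 3: the limit curves.* Choose bounded sequences $q_0^\nu=q^\nu,q_1^\nu,\dots,q_l^\nu$ in $\Omega(J)$ whose limits $q_1,\dots,q_l$ form a basis of $U$, and put $q_0=0$. Give step $k$ of $J$ the mass

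$$\mu_k=\sum_{i=0}^l\big[(q_i^\nu-p_k)\cdot\Delta_k+\sigma_k\big]\ge0.$$

These masses tend to zero uniformly. Their total is bounded by (3); let $\ell$ be its limit. Also $|(q_i^\nu-q_0^\nu)\cdot\Delta_k|\le\mu_k$.

Define the *time* of an index as the limit of the mass that precedes it in $J$. Every time in $[0,\ell]$ occurs. Between indices with times $s$ and $t$, the limiting increments $\xi$ of $x$ and $\pi$ of $p$ satisfy

$$|\xi|^2\le\pi\cdot\xi,\qquad|\pi|\le L|\xi|,\qquad\pi\in U,\qquad|q_i\cdot\xi|\le|s-t|.$$

Expanding $\pi$ in the basis gives $\pi\cdot\xi\le C|\pi||s-t|$ for a fixed $C$. Hence $|\xi|\le CL|s-t|$. So the limits of $x_k$ and $p_k$ depend only on the time of $k$, and they define Lipschitz curves $x,p$ on $[0,\ell]$. Since $\lim\operatorname{osc}(J)>0$, we have $\ell>0$.

*Step 4: sums become integrals.* Apply Lemma 2 with $w$ parallel to $q_1^\nu-q_0^\nu$. On a subwindow of $J$ from time $s$ to time $t$, it gives $\lim|T|=O((t-s)^2)$. Splitting a window along finer and finer partitions of its time interval, we obtain for every bounded sequence $u^\nu\to u$

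$$\lim\sum(u^\nu-p_k)\cdot\Delta_k=\int_s^t(u-p(r))\cdot x'(r)\,dr. \tag{5}$$

Applied to the masses, (5) gives

$$t-s=\sum_{i=0}^l\int_s^t(q_i-p(r))\cdot x'(r)\,dr\le C'|x(t)-x(s)|+C'(t-s)^2$$

for a fixed $C'$. After restricting the curves to a short initial interval, we therefore have $|x(t)-x(s)|\ge|t-s|/(2C')$. Property (i) of Lemma 1 follows.

For property (ii), apply Step 1 to a window from time $s$ to time $s'$. Let $\bar s$ be the starting time of $J'$ and $s^*$ the time of $z$. Both $p(\bar s)$ and $p(s^*)$ belong to $P(J')$. By (5), applied on each subinterval, both belong to $\Omega[\bar s,s']$. This contradicts Lemma 1. Q.E.D.

**LEMMA 4:** For $0<\eta\le1$ there are $A(\eta)$ and $\delta_4(\eta)>0$ with the following property. Suppose that $q,q'\in\Omega(I)$, $\eta\le|q'-q|\le2$, $|p_k-q|\le2$ on $I$, and $E(I)\le\delta_4$. Then $X_q(I)\le A(\eta)$.

**Proof:** Write $X=X_q(I)$ and $w=(q'-q)/|q'-q|$. Take $\delta_4\le1$, so that any two points $x_k$ of $I$ are within distance 5. By (3),

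$$X_u(J)\le X_q(J)+10\quad\text{if }J\subseteq I,\ u\in\Omega(J),\ |u-q|\le2, \tag{6}$$

and $V_w(I)\le(2X+10)/\eta$.

Put $C_1=8B'+6$ and $\rho=\eta/(12C_1)$. Take $\delta_4$ so small that $(B'+1)\delta_4\le1/4$, and that $\sum_I v_k$ and every single increment of $x$ and $p$ are at most $\rho$. Cut $I$ greedily into consecutive windows $J_1,\dots,J_{Z+1}$ of oscillation at most $2\rho$, of which the first $Z$ have oscillation at least $\rho$.

*We first bound $X$ in terms of $Z$.* Let $J=[a,b]$ be one of these windows. Cut it into at most $V_w(J)/\rho+1$ pieces $H=[i,j]$ with $V_w(H)\le2\rho$. Then

$$X_q(J)=(q-p_a)\cdot(x_b-x_a)+\sum_H\big[(p_a-p_i)\cdot(x_j-x_i)+T(H)\big]+\sum_J\sigma_k.$$

Displacements of $x$ within $J$ are at most $3\rho$. So Lemma 2 gives

$$X_q(J)\le6\rho+C_1\rho^2+C_1\rho V_w(J)+(B'+1)E(J).$$

Summing over the windows yields $X\le(Z+1)/10+(2X+10)/12+1/4$. Hence $X\le\max\{Z,2\}$.

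*We now bound $Z$.* Choose $Z_0$ so that any $Z_0$ points in a ball of radius 2 include two within distance $\delta_3(18,\rho)$. Put $Z_1=2Z_0+2$, and require

$$\delta_4\le\min\{\delta_3(18,\rho),\ \delta_3(4Z_1+10,\rho)\}.$$

Suppose that $Z\ge Z_1$. Since $X\le Z$, some $Z_1$ consecutive windows among the first $Z$ have total $X_q$ at most $2Z_1$. Renumber them $J_1,\dots,J_{Z_1}$, and let $z_i$ be a lowest index of $J_i$. For $i<Z_1$, let $H_i$ run from $z_i$ to the end of $J_{i+1}$. Then $\operatorname{osc}(H_i)\ge\rho$ and $\sum_iX_q(H_i)\le4Z_1$.

If $h_{z_i}\le h_{z_{i+1}}$, then $p_{z_i}\in\Omega(H_i)$. This contradicts Lemma 3, by (6). So the levels $h_{z_i}$ decrease, and $p_{z_j}\in\Omega(H_i)$ whenever $j>i$.

At least $Z_0$ indices $i$ have $X_q(H_i)\le8$. Two of them, $i<j$, satisfy $|p_{z_i}-p_{z_j}|\le\delta_3(18,\rho)$. By (6), Lemma 3 applies to $H_i$ and $p_{z_j}$, and gives $\operatorname{osc}(H_i)<\rho$. This is a contradiction. So $Z<Z_1$, and we may take $A(\eta)=Z_1$. Q.E.D.

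The next lemma removes the assumed bound on $X_q$ from Lemma 3.

**LEMMA 5:** There is $0<\delta<1$ with the following property. If $I=[a,b]$, $q\in\Omega(I)$, $|p_a-q|\le\delta$ and $E(I)\le\delta^2$, then $|p_k-q|<1$ on $I$.

**Proof:** Put $\epsilon=\min\{1/4,\ \delta_3(A(1/2),1/2)\}$. Choose $\delta$ with $(L+1)\delta<\epsilon/2$ and

$$\delta^2\le\min\{\delta_4(1/2),\ \delta_4(\epsilon/2),\ \delta_3(A(\epsilon/2)+10,\,1/2)\}.$$

Suppose that $j$ is the first index with $|p_j-q|\ge1$. Let $J$ end at $j$ and start just after the last earlier index with $|p_k-q|<\epsilon/2$. Then $\epsilon/2\le|p_k-q|\le2$ on $J$, and $J$ starts within distance $\epsilon$ of $q$.

Let $z$ be a lowest index of $J$. Lemma 4 with $q'=p_z$ gives $X_q(J)\le A(\epsilon/2)$. By (6) and Lemma 3, applied to $[z,j]$ and $p_z$, we get $|p_j-p_z|<1/2$. Hence $|p_z-q|\ge1/2$.

Lemma 4 now gives the bound $X_q(J)\le A(1/2)$. By the choice of $\epsilon$, Lemma 3 implies $\operatorname{osc}(J)<1/2$. But $\operatorname{osc}(J)\ge3/4$. Q.E.D.

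**THEOREM 1:** For every $n\ge0$ and $L\ge1$ there is $B=B(n,L)\ge1$ such that (2) holds for every system in $R^n$ with constant $L$, every window $I$ and every $q\in\Omega(I)$.

**Proof:** For $n=0$, take $B=1$. Assume the theorem in dimension $n-1$, and write $r_k=|p_k-q|$. By scaling, Lemma 5 gives, for every $J=[i,j]\subseteq I$,

$$\max_{k\in J}r_k\le\delta^{-1}\max\{r_i,\sqrt{E(J)}\}. \tag{7}$$

It remains to bound $X_q(I)$. Put $\delta'=\min\{1,\delta_4(\delta/2)\}$. Cut $I$ into pieces $I_j=[a_j,a_{j+1}]$ as follows. Start with $a_0=a$, and write $R_j=r_{a_j}$. Let $a_{j+1}$ be the first $k>a_j$ such that

$$r_k\le R_j/2,\quad\text{or}\quad E([a_j,k])>\delta'R_j^2,\quad\text{or}\quad k=b.$$

If $R_j=0$, the piece has one step and $X_q(I_j)\le E(I_j)$.

If $R_j>0$, remove the last step of the piece. On the rest, $E\le\delta'R_j^2$, and (7) gives $R_j/2<r_k\le R_j/\delta$. Scale by $\delta/R_j$ and apply Lemma 4, with $q'=p_z$ for a lowest index $z$. This part contributes at most $A(\delta/2)R_j^2/\delta^2$ to $X_q$. The last step contributes at most $R_j^2/\delta^2+E(I_j)$. Thus

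$$X_q(I)\le\frac{A(\delta/2)+1}{\delta^2}\sum_jR_j^2+E(I),$$

where the sum runs over the pieces. For every piece but the last, the stopping rule and (7) give

$$R_{j+1}^2\le\frac{R_j^2}{4}+\frac{E(I_j)}{\delta'\delta^2}.$$

Hence $\sum_jR_j^2\le\frac43\big(r_a^2+E(I)/(\delta'\delta^2)\big)$, and (2) follows. Q.E.D.

## 4 On the convergence of the damped Frank-Wolfe algorithm

**THE DAMPED FRANK-WOLFE ALGORITHM**

**Step 0:** Fix $0<\theta\le1$ and choose $x_0\in K$.

**Step $k+1$:**

*Part a.* Find any $y_k\in K$ that minimizes $f(x_k)\cdot y$. Put $d_k=y_k-x_k$ and $g_k=g(x_k)=-f(x_k)\cdot d_k$. Stop if $g_k=0$.

*Part b.* If $f(y_k)\cdot d_k\le0$, let $\lambda_k=1$. Otherwise let $\lambda_k\in(0,1)$ solve $f(x_k+\lambda_kd_k)\cdot d_k=0$. Set $\gamma_k=\theta\lambda_k$ and $x_{k+1}=x_k+\gamma_kd_k$.

For $\theta=1$ this is the algorithm of [12]. Throughout this section we assume A1 and A2, and write

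$$f_k=f(x_k),\qquad D=\max_{x,y\in K}\|x-y\|,\qquad B=B(n,L),\qquad \theta_0=\frac1{136B^2L}.$$

By A2, $f(x_k+\lambda d_k)\cdot d_k$ lies between $-g_k+\lambda\|d_k\|^2$ and $-g_k+\lambda L\|d_k\|^2$. Reading $g_k/0$ as $+\infty$, we obtain

$$\theta\min\Big\{1,\frac{g_k}{LD^2}\Big\}\le\gamma_k\le\theta,\qquad\|x_{k+1}-x_k\|^2\le\theta\gamma_kg_k. \tag{8}$$

We use only (8). So the results also hold for the step $\gamma_k=\theta\min\{1,g_k/(L\|d_k\|^2)\}$.

By (1), the vectors $Cx_k$ and $p(x_k)$ satisfy S1 with $v_k=0$. We apply Theorem 1 to them, using $(p(x)-p(y))\cdot Cu=(f(x)-f(y))\cdot u$.

In continuous time the gap decays at least as fast as $e^{-t}$ (see [11]). The next lemma shows that the damped algorithm cannot lag behind half of this rate for long.

**LEMMA 6:** Let $\theta\le\theta_0$, $a<b$ and $t_k=\gamma_a+\dots+\gamma_{k-1}$. Suppose that $g_k\ge(1-t_k/2)g_a$ for $a\le k<b$. Then $t_b\le33B\theta\le1/4$. Moreover, for $a\le k\le b$,

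$$f_a\cdot(x_k-x_a)\le\frac{g_a}{136},\qquad\|x_k-x_a\|^2\le\frac{g_a}{136L^2}.$$

**Proof:** By induction on $b$, we may assume that $t:=t_b\le33B\theta+\theta\le1/(4BL)$. Define

$$Q_k=\sum_{a\le j<k}\gamma_jg_j,\qquad T_k=\sum_{a\le j<k}\gamma_j(f_a-f_j)\cdot d_j=Q_k+f_a\cdot(x_k-x_a).$$

Let $T=\max T_k\ge0$ and $R=\max\|x_k-x_a\|$, with both maxima taken over $a\le k\le b$.

Put $\hat h_k=g_k-f_a\cdot(x_k-x_a)$. Since $f_i\cdot(y_k-x_i)\ge-g_i$, we have for $a\le i\le b$ and $a\le k<b$

$$(f_i-f_k)\cdot d_k\ge\hat h_k-\hat h_i+(f_i-f_a)\cdot(x_i-x_k)\ge\hat h_k-\hat h_i-2LR^2.$$

For $k<b$, the hypothesis gives $Q_k\ge t_kg_a/2$. Therefore $\hat h_k=g_k+Q_k-T_k\ge g_a-T$.

Take the levels $h_k=\max\{\hat h_k,g_a\}$. Then $a$ is a lowest index, and S2 holds with $\sigma_k=\gamma_k(T+2LR^2)$. Apply Theorem 1 with $q=p(x_a)$. Since $T\le X_q([a,b])$ and $\|x_k-x_a\|\le|p(x_k)-q|$, we obtain from (8)

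$$T+R^2\le B\big(t(T+2LR^2)+\theta Q_b\big).$$

As $2BLt\le1/2$, it follows that

$$T+R^2\le2B\theta Q_b. \tag{9}$$

Put $W=\sum_{a\le k<b}\gamma_kt_k$, so that $W\ge t(t-\theta)/2$. We can write $x_b=(1-\Gamma)x_a+\Gamma y$ with $y\in K$ and

$$\Gamma=1-\prod(1-\gamma_k)\le\sum\gamma_ke^{-t_k}\le t-\tfrac34W.$$

Thus $f_a\cdot(x_a-x_b)\le g_a(t-\frac34W)$. Together with the hypothesis, this gives

$$g_a\big(t-\tfrac12W\big)\le Q_b\le T+g_a\big(t-\tfrac34W\big). \tag{10}$$

By (9), $T\le Q_b/2$. So $Q_b\le2g_at$, and

$$T+R^2\le4B\theta g_at\le\frac{g_a}{136L^2}.$$

This proves the two displayed bounds of the lemma. Finally, (10) gives $g_aW/4\le T\le4B\theta g_at$. Hence $t-\theta\le32B\theta$. Q.E.D.

**THEOREM 2:** Assume A1 and A2, and let $0<\theta\le\theta_0(n,L)$. Put $H=\max\{g_0,LD^2\}$. For every solution $x^*$ and every iterate $x_k$ with $k\ge1$,

$$\min_{i\le k}g_i\le\frac{3H}{\theta k},\qquad f(x^*)\cdot(x_k-x^*)+\|x_k-x^*\|^2\le f(x_k)\cdot(x_k-x^*)\le\frac{4H}{\theta k}.$$

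Either the algorithm stops at a solution, or every accumulation point is a solution. If $S$ is positive definite, the iterates converge to the unique solution.

**Proof:** Divide the run into rounds, starting from $a_0=0$. Given $a_j$, write $G_j=g_{a_j}$ and measure $t_k$ from $a_j$. Let $a_{j+1}$ be the first $k>a_j$ with $g_k<(1-t_k/2)G_j$. Then $G_j\le g_0\le H$.

By Lemma 6, the steps of round $j$ have sum $s_j\le1/4$. Within the round $g_k\ge7G_j/8$, so (8) gives $\gamma_k\ge7\theta G_j/(8H)$. The round is therefore finite, and

$$a_{j+1}-a_j\le\frac{8Hs_j}{7\theta G_j}\le\frac{2H}{7\theta G_j}.$$

If the algorithm does not stop at $a_{j+1}$, then

$$\frac1{G_{j+1}}\ge\frac{1+s_j/2}{G_j}\ge\frac1{G_j}+\frac{7\theta}{16H}(a_{j+1}-a_j).$$

Hence $a_j\le16H/(7\theta G_j)$. For $a_j\le k\le a_{j+1}$ we conclude that $G_j\le3H/(\theta k)$, which proves the first estimate.

Write $a=a_j$ and $G=G_j$. By A2, $\|x_a-x^*\|^2\le f_a\cdot(x_a-x^*)\le G$. Lemma 6 gives

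$$\begin{aligned}f_k\cdot(x_k-x^*)&=f_a\cdot(x_a-x^*)+f_a\cdot(x_k-x_a)+(f_k-f_a)\cdot(x_k-x^*)\\&\le G+\frac G{136}+\frac{\sqrt G}{11}\cdot\frac{12\sqrt G}{11}\le\frac43G.\end{aligned}$$

Together with A2, this proves the second estimate.

At an accumulation point $\bar x$, the nonnegative terms $f(x^*)\cdot(\bar x-x^*)$ and $\|\bar x-x^*\|^2$ both vanish. So $f(\bar x)=f(x^*)$ by A2.As in [12], it follows that $f(\bar x)\cdot(x-\bar x)=f(x^*)\cdot(x-x^*)\ge0$ for all $x\in K$. If $S$ is positive definite, then $\bar x=x^*$. Q.E.D.

**THEOREM 3:** Under the assumptions of Theorem 2, suppose that $S$ is positive definite. Suppose also that $K$ contains every point $y$ of its affine hull with $\|y-x^*\|\le r$, where $r>0$. Put $m=\lceil16B^2L^5D^2/(\theta r^2)\rceil$. If the algorithm does not stop, then for all sufficiently large $k$,

$$\|x_{k+m}-x^*\|\le\tfrac12\|x_k-x^*\|.$$

**Proof:** Write $\epsilon_k=\|x_k-x^*\|$. Here $f(x^*)\cdot(y-x^*)=0$ for all $y\in K$. Testing the gap at $y=x^*-r(x_k-x^*)/\epsilon_k$ gives the first inequality in

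$$r\epsilon_k\le g_k\le L\epsilon_k\|d_k\|\le LD^2.$$

In particular $\|d_k\|\ge r/L$. By (8),

$$\gamma_kg_k\ge\frac{\theta r^2\epsilon_k^2}{LD^2},\qquad\gamma_k\le\frac{\theta L^2\epsilon_k}{r}\to0.$$

So all sufficiently late windows $[a,b]$ with at most $m$ steps have $\sum\gamma_k\le1/(4BL)$.

On such a window put $R=\max\epsilon_k$, $Q=\sum\gamma_kg_k$ and $h_k=\max_{y\in K}f_k\cdot(x^*-y)$. Then $(f_i-f_k)\cdot d_k\ge h_k-h_i-2LR^2$, so S2 holds with $\sigma_k=2LR^2\gamma_k$.

The point $q=p(x^*)$ lies in $\Omega([a,b])$, because $(f(x^*)-f_k)\cdot d_k=g_k$. Theorem 1 gives $Q+R^2\le BL^2\epsilon_a^2+R^2/2+B\theta Q$. Hence

$$Q+R^2\le2BL^2\epsilon_a^2.$$

With $b=a+m$, some index $k$ of the window therefore satisfies $\epsilon_k^2\le2BL^3D^2\epsilon_a^2/(\theta r^2m)$. The same estimate on $[k,b]$ gives $\epsilon_b^2\le2BL^2\epsilon_k^2\le\epsilon_a^2/4$. Q.E.D.

**Remark:** Prescribed nonsummable steps cannot converge linearly in this setting. Since $\|d_k\|\ge r/L$, their path has infinite length unless it stops.

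## 5 On the size of the damping factor

We now show that $\theta_0$ must depend very strongly on $n$. The example is a closed polygon that doubles in size exponentially many times and then returns to its starting point. The last short step of the return sets off the doubling again.

**THEOREM 4:** There is an absolute constant $c>0$ such that the following holds for all large $n$ and every $\theta$ with $\exp(-e^{cn})\le\theta\le1/2$. There are a polytope $K$, an affine $f$ satisfying A2 with rank at most $n$ and $L=11$, and a starting point from which the algorithm is periodic. Each subproblem in Part a has a unique solution, and $g\ge1$ on the convex hull of the iterates.

In particular, no sequence of averages of the iterates approaches a solution.

**Proof:**

*Step 1: the polygon.* Let $d=\lfloor(n-1)/2\rfloor$ and $m=\lfloor e^{d/40000}\rfloor$. It suffices to treat $2^{7-m}\le\theta\le1/2$.

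Draw $\omega_1,\dots,\omega_d$ independently with density $(1+\sin\omega)/(2\pi)$ on $[0,2\pi]$, and put

$$\psi(l)=\frac1d\sum_{k=1}^d(\cos l\omega_k+10\sin l\omega_k).$$

Then $\psi(0)=1$. The mean of $\psi(\pm1)$ is $\pm5$, and the mean at all other integers is zero. The summands lie in $[-11,11]$. By Hoeffding's inequality [10], a deviation from the mean of more than $1/12$ has probability at most $2e^{-d/34848}$. For large $d$ we can therefore fix the $\omega_k$ so that all deviations with $|l|\le m$ are at most $1/12$.

Regard $\mathbb C^d\times R$ as a real Euclidean space, and let $M(z,s)=((1-10\mathrm i)z,s)$. Then $Mu\cdot u=|u|^2$ and $|Mu|\le11|u|$. Put $\alpha_1^2=\psi(1)-2$, which is within $1/12$ of 3. For a parameter $\alpha\in[1,\alpha_1]$, define

$$P_j=2^j\big(d^{-1/2}(e^{\mathrm ij\omega_1},\dots,e^{\mathrm ij\omega_d}),\ \alpha\big)\qquad(0\le j\le m).$$

Set $P_{m+1}=P_0$ and $\Delta_j=P_{j+1}-P_j$. For $j<m$ and $r\le m$,

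$$MP_r\cdot\Delta_j=2^{r+j}\chi(r-j),\qquad\chi(l)=2\psi(l-1)-\psi(l)+\alpha^2.$$

We have $\chi(1)=\alpha^2-\alpha_1^2\le0$ and $\chi(0)\ge-11$. All other values of $\chi$ that occur here are at least $3/4$.

Define $s_j(P)=M(P-P_{j+1})\cdot\Delta_j/|\Delta_j|^2$. Parametrize side $r$ of the polygon by $P=P_{r+1}-u\Delta_r$ with $0\le u\le1$. On side $m$ we consider only $u\ge\theta/7$. There are constants $s_*,C_0>0$, independent of $\alpha$, such that on side $r$,

$$\begin{array}{ll}s_j\ge s_*\quad(j\le r-2),&\quad s_{r-1}\ge(1-u)s_*,\\[2pt] s_{r+1}\ge-1-C_0u,&\quad s_j\ge-C_0\quad(j\ge r+2).\end{array} \tag{11}$$

The second row follows from $s_j(P_j)=-1$ and boundedness. For the first row, note that $s_j(P_{j+1})=0$, and that $s_j(P_r)>0$ whenever $j<m$, $r\le m$ and $r\notin\{j,j+1\}$. By linearity and compactness, this leaves only the case $j=0$, $r=m$. In that case

$$MP\cdot\Delta_0\ge\tfrac34u2^m-11>0\ge MP_1\cdot\Delta_0,$$

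because $u2^m\ge128/7$.

*Step 2: the problem function.* Call $\beta>0$ *admissible* if $\beta/(1+\beta)$ is a positive integer power of $1-\theta$. Since $\theta\le1/2$, there is an admissible $\beta_m\in(1/7,1/3]$. For $j<m$ let $\beta_j=\beta$, where $\beta$ is admissible and small. In particular, require $\beta\le s_*$ and $4\beta(1+C_0)<1$.

Consider $\Xi(\alpha)=\sum_{j=0}^m(MP_{j+1}\cdot\Delta_j+\beta_j|\Delta_j|^2)$. With an absolute implied constant,

$$4^{-m}\,\Xi(\alpha)=\tfrac23(\alpha^2-\alpha_1^2)+\beta_m(1+\alpha^2)+O(2^{-m}+\beta).$$

The main term is below $-1/2$ at $\alpha=1$ and above $1/2$ at $\alpha=\alpha_1$. For large $m$ and small $\beta$, we can fix $\alpha$ with $\Xi(\alpha)=0$.

Add one coordinate $\zeta$, and let $f(P,\zeta)=(MP,1)$. This function satisfies A2 with $\|(P,\zeta)\|=|P|$ and $L=11$. Define $Y_j=(P_j,\zeta_j)$ by $\zeta_0=0$ and

$$\zeta_{j+1}-\zeta_j=-MP_{j+1}\cdot\Delta_j-\beta_j|\Delta_j|^2.$$

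Since $\Xi(\alpha)=0$, we have $Y_{m+1}=Y_0$. With $U_j=Y_{j+1}-Y_j$,

$$-f(P,\zeta)\cdot U_j=|\Delta_j|^2\big(\beta_j-s_j(P)\big). \tag{12}$$

On side $r$ we have $s_r=-u$. So the exact line search along $U_r$ ends at $u=-\beta_r$, and a damped step multiplies $\beta_r+u$ by $1-\theta$. Because $\beta_r$ is admissible, finitely many such steps lead from $Y_r$ exactly to $Y_{r+1}$. The points visited before $Y_{r+1}$ have $u\ge\beta_r\theta/(1-\theta)>\beta_r\theta$, so (11) applies to them.

*Step 3: the feasible set.* Put

$$w_0=1,\qquad w_j=w_{j-1}\frac{\beta(1+\theta/2)}{1+\beta_j},\qquad\phi_j=w_j(\beta_j-s_j).$$

At each of these points on side $r$, the score $\phi_r=w_r(\beta_r+u)$ is strictly the largest. Indeed, (11) gives:

- for $j\le r-2$: $\ \phi_j\le0$;
- for $j=r-1$: $\ \phi_j\le w_{r-1}\beta u<\phi_r$;
- for $j=r+1$: $\ \phi_j\le w_r\beta(1+\theta/2)(1+C_0u)<w_r(\beta+u)$;
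- for $j\ge r+2$: $\ \phi_j\le4\beta^2(1+C_0)w_r<\beta w_r$.

Choose $\bar y=(0,\bar\zeta)$ with $\bar\zeta\le\min_j\zeta_j-1$. Let $K$ be the convex hull of $\bar y$ and the points

$$y^{(j)}=Y_{j+1}+\Lambda w_jU_j/|\Delta_j|^2\qquad(0\le j\le m).$$

By (12), $f(Y)\cdot(Y-y^{(j)})$ equals $\Lambda\phi_j$ plus a term independent of $\Lambda$. So for large $\Lambda$, the point $y^{(r)}$ is the unique solution of Part a at every visited point of side $r$. For large $\Lambda$ it also lies beyond the end of the exact line search.

Each $Y_{j+1}$ is a proper convex combination of $Y_j$ and $y^{(j)}$. Going once around the polygon shows that $Y_0\in K$. The algorithm started at $Y_0$ therefore follows the polygon forever.

Finally, every $Y=(P,\zeta)$ in the convex hull of the polygon satisfies $g(Y)\ge f(Y)\cdot(Y-\bar y)=|P|^2+\zeta-\bar\zeta\ge1$. Q.E.D.

## 6 Applications in transportation networks

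Consider the fixed-demand traffic equilibrium problem of [12, Section 6]. The set $K$ consists of the feasible link loads, and $f$ is the vector of link costs. Part a of the algorithm is then a set of shortest path problems.

Suppose that $n$ links are congested, and that their costs are a Lipschitz continuous, strongly monotone function of their loads. Let all other links have constant costs. Case 1 of Proposition 1 applies, with $E$ selecting the congested links.

By Theorem 2, the damped algorithm with $\theta\le\theta_0(n,L)$ has best gap $O(1/k)$. The loads on the congested links converge, and every accumulation point is an equilibrium. The same threshold serves for every network topology, every demand vector, and any number of uncongested links or paths.

Case 2 of Proposition 1 covers all three examples in [12, Section 6], including the asymmetric one and the one with infinitely many equilibria.

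## 7 Conclusions and open questions

Under A1 and A2, a fixed damping factor gives the Frank-Wolfe algorithm the $O(1/k)$ rate of the symmetric case, for any asymmetry and on any feasible set. The factor needs to depend only on the rank and the condition number. Theorem 4 shows that this uniformity is costly: for $L=11$ and large $n$, any valid threshold is below $\exp(-e^{cn})$.

Our proof gives no explicit upper bound on $B(n,L)$, and so no computable safe value of $\theta$. It also does not cover nonlinear f-monotone functions that fail A2. This leaves two questions.

1. For fixed $L$, does a damping factor $\exp(-e^{Cn})$ suffice, with $C$ depending only on $L$?
2. Does every f-monotone function admit a damping factor that works on all compact convex subsets of its domain?
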